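\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\SetKw{kwParams}{Parameters:}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\var{var}
\newcommand{\HitT}{\mathrm{HitT}}
\newcommand{\CovT}{\mathrm{CovT}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calE}{{\mathcal E}}

\title{\textbf{An Empirical Hoeffding Inequality for Finite State Markov Chains and its Applications to Confidence Intervals and Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a Hoeffding inequality for the sums $\sum_{k=1}^n f(X_k)$, where $\{X_k\}$ is an observed irreducible Markov chain on a known finite state space, in which the variance proxy is read off the trajectory. The bound contains no mixing parameter and no factor for the number of states, and it needs neither reversibility nor aperiodicity. It yields a level $1-\delta$ confidence interval for the stationary mean that is valid at every sample size without any knowledge of the transition matrix. Once $n$ exceeds a universal multiple of the cover time plus $\log(1/\delta)$ maximum hitting times, the length of the interval is, with high probability,
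$O\big(\sigma\sqrt{\log(1/\delta)/n}+B\log(1/\delta)/n\big)$,
where $\sigma^2$ is the limiting variance and $B$ is the span of the solution of Poisson's equation. In this range, and for $\delta\le1/8$, we prove a matching lower bound for every chain and every function. For fixed $\delta$, a constant number of cover times brings the leading term arbitrarily close to that of the central limit theorem. As applications we obtain algorithms for best arm identification and regret minimization in Markovian bandits with observed states, which need no prior bound on the dynamics of the arms.
\end{abstract}

\section{Introduction}

Consider a Markov chain $\{X_k\}_{k\ge1}$ on a finite set $S$, $|S|\ge2$, which starts from a distribution $q$ and moves according to an irreducible matrix $P$ with stationary distribution $\pi$. For $f:S\to[0,1]$, the average $\bar f_n=\frac1n\sum_{k=1}^n f(X_k)$ converges to $\mu=\pi(f)$, and
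\[
\sqrt n\,(\bar f_n-\mu)\stackrel{d}{\to}N(0,\sigma^2),~\text{as}~n\to\infty.
\]
This suggests an error bar of order $\sigma/\sqrt n$, but guarantees nothing at any given $n$. Moulos~\cite{Moulos} obtained a finite-sample guarantee from irreducibility alone,
\begin{equation}\label{eqn:Moulos}
\Pr_\pi\left(\left|\sum_{k=1}^n(f(X_k)-\mu)\right|\ge t\right)\le2\exp\left\{-\frac{t^2}{2\nu^2}\right\},
\qquad \nu^2=\tfrac14\,n\,\HitT(P)^2,
\end{equation}
where $\HitT(P)$ is the maximum hitting time, and he used it to tune two bandit algorithms.

To apply~\eqref{eqn:Moulos} one must know a bound on the hitting times of the very chain that one is trying to learn about. Inequalities based on a spectral gap, a mixing time or a minorization constant~\cite{LP,Paulin,GO} have the same drawback. Moreover, these parameters describe the whole chain, and they can greatly overstate the fluctuations of a particular $f$. We therefore ask which error bars can be certified from the trajectory alone, when $S$ is known and $P$ is only known to be irreducible.

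In Theorem~\ref{thm:main} we prove a Hoeffding inequality in which $\nu^2$ is an observed sum of squares. We then use it to find the optimal error bar. Let $\delta\le1/8$, let $\CovT(P)$ be the cover time, and let $B$ be the span of the solution of Poisson's equation for $f$. Theorem~\ref{thm:upper} gives an interval that contains $\mu$ with probability at least $1-\delta$ for all $q,P,f$ and $n$. If
\begin{equation}\label{eqn:burn}
n\ge C\left(\CovT(P)+\HitT(P)\log\frac1\delta\right),
\end{equation}
then with probability at least $1-\delta$ its length is at most a universal multiple of
\begin{equation}\label{eqn:width}
w_n=\sigma\sqrt{\frac{\log(1/\delta)}{n}}+\frac{B\log(1/\delta)}{n}.
\end{equation}
Theorem~\ref{thm:lower} shows that in this range no valid interval does better by more than a universal factor, even one that is designed for the given $P$ and $f$. So the hitting time affects when the guarantee begins, but it does not enter the length. For fixed $\delta$ and $\eta$, Theorem~\ref{thm:clt} reduces the leading term to $1+\eta$ times that of the central limit theorem, after $C(\delta,\eta)$ cover times.

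Some condition like~\eqref{eqn:burn} is needed. If $f$ is only revealed along the trajectory, then from the worst starting state no informative interval exists before order $\HitT(P)$ steps. This is within a factor $1+\log|S|$ of the cover time. We do not determine the exact threshold for every chain, and Examples~\ref{ex:iid} and~\ref{ex:tree} show that in general it is neither the hitting time nor the cover time.

The closest line of work estimates a mixing parameter from one trajectory. Fully empirical intervals for the spectral gap of a reversible ergodic chain were constructed in~\cite{Hsu}, and were extended to nonreversible ergodic chains in~\cite{WK,Wolfer}. Inserted into a concentration inequality, they give error bars that depend on the mixing of the whole chain, and they exclude periodic chains. The intervals of~\cite{GP} use an estimate of $\sigma^2$, but their guarantees involve a mixing time or a spectral gap. Another approach treats all transition probabilities as parameters. The sequential likelihood ratio test of~\cite{Sethi} is optimal as $\delta\to0$ for ergodic chains, but its threshold exceeds $\log(1/\delta)$ by at least $|S|(|S|-1)$. Our threshold is exactly $\log(1/\delta)$.

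Several ingredients of our proof are classical. Cutting a trajectory at the visits to a state is the regenerative method~\cite{CI}, and the martingale from Poisson's equation is used for concentration in~\cite{GO}. We combine these with a discrete version of an Az\'ema--Yor martingale~\cite{AY}, in the spirit of self-normalized and betting inequalities~\cite{PKL,WR}. Observed hitting and cover times have been used before to sample from an unknown chain~\cite{LW,PW}. The main point here is to cut at the state where the solution of Poisson's equation is smallest. From that state, stopping early cannot increase the expected centered reward; in the language of~\cite{Gittins}, its index equals $\mu$. The state is unknown, but it is not random, so we can try every state without a union bound.

Finally, we return to the two bandit problems of~\cite{Moulos}. The algorithms there, like that of~\cite{TL}, take as input a constant that must dominate a mixing parameter of every arm. We remove this input. In the regret bound, the squared hitting time of the slowest arm is replaced by the limiting variance of each suboptimal arm, up to terms that do not grow as the gaps shrink.

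\section{An Empirical Hoeffding Inequality for Irreducible Finite State Markov Chains}

Let $T_y=\inf\{n\ge0:X_{n+1}=y\}$, write $\E_x$ for expectation given $X_1=x$, and set
\[
H=\HitT(P)=\max_{x,y\in S}\E_x[T_y],\qquad
\CovT(P)=\max_{x\in S}\E_x\Big[\max_{y\in S}T_y\Big].
\]
Then $1\le H\le\CovT(P)\le H(1+\log|S|)$, where the last bound is due to Matthews~\cite{Matthews}. The letters $c,C$ denote positive universal constants, whose values may change from line to line.

By irreducibility, Poisson's equation $h-Ph=f-\mu$ has a unique solution with $\min h=0$. We put $B=\max h$, and we fix a state $y_*$ with $h(y_*)=0$. With $\xi_k=f(X_k)-\mu$ we have
\begin{equation}\label{eqn:decomp}
\sum_{k=1}^n\xi_k=h(X_1)-h(X_{n+1})+M_n,\qquad
M_n=\sum_{k=1}^n\big(h(X_{k+1})-Ph(X_k)\big).
\end{equation}
The increments of the martingale $M_n$ are bounded by $B$. Their conditional variances are $v_h(X_k)$, where $v_h=P(h^2)-(Ph)^2$, and the limiting variance is $\sigma^2=\pi(v_h)$.

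We now define the observed quantities. For an interval of times $J$ and a candidate mean $m$, the \emph{rise} of $J$ is
\[
R_m(J)=\max\Big\{\sum_{k\in J'}(f(X_k)-m):~J'\text{ is a final segment of }J\text{, possibly empty}\Big\}.
\]
Fix an integer $\ell\ge1$ and divide time into consecutive \emph{blocks} of length $\ell$. Given $y\in S$, mark the first visit to $y$ in each block that has one. The marks cut $\{1,\dots,n\}$ into \emph{stretches} $J_0^y,J_1^y,\dots$. The stretch $J_0^y$, which may be empty, consists of the times before the first mark, and every other stretch begins with a mark. With $\psi(x)=x-\log(1+x)$, let
\[
\Lambda_n(m,\lambda,y)=\lambda\sum_{k=1}^n(f(X_k)-m)-\lambda R_m(J_0^y)-\sum_{i\ge1}\psi\big(\lambda R_m(J_i^y)\big).
\]
On $[0,\infty)$ the function $\psi$ is increasing and $1$-Lipschitz, and $\psi(x)\le x^2/2$.

\begin{theorem}\label{thm:main}
Suppose that $P$ is irreducible on the finite set $S$, and let $q$, $f:S\to\mathbb R$ and $\ell\ge1$ be arbitrary. Then, for all $\lambda,u>0$,
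\begin{equation}\label{eqn:main}
\Pr_q\Big(\exists n:\ \min_{y\in S}\Lambda_n(\mu,\lambda,y)\ge u\Big)
\le\Pr_q\big(\exists n:\ \Lambda_n(\mu,\lambda,y_*)\ge u\big)\le e^{-u}.
\end{equation}
In particular, with $V_n=\max_{y\in S}\sum_{i\ge0}R_\mu(J_i^y)^2$, for all $t,\nu>0$,
\begin{equation}\label{eqn:Hoeffding}
\Pr_q\left(\exists n:\ \sum_{k=1}^n(f(X_k)-\mu)\ge t+\nu,\ V_n\le\nu^2\right)\le\exp\left\{-\frac{t^2}{2\nu^2}\right\}.
\end{equation}
\begin{proof}
We use the marks of $y_*$, and the filtration $\calF_k=\sigma(X_1,\dots,X_k)$. From the first mark on, define recursively
\[
W_k=\begin{cases}0&\text{if $k$ is a mark},\\ W_{k-1}'&\text{otherwise},\end{cases}
\qquad W_k'=\max\{W_k+\xi_k,0\},\qquad d_k=W_k'-W_k-\xi_k.
\]
These variables are nonnegative and $\calF_k$-measurable, and $W'_k$ is the rise of the current stretch up to time $k$. Put $G_k=1$ before the first mark, and from then on
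\[
G_k=e^{-\lambda d_k}\,\frac{1+\lambda W_k'+\lambda h(X_{k+1})}{1+\lambda W_k+\lambda h(X_k)}.
\]
Poisson's equation gives
\[
\E\big(W_k'+h(X_{k+1})\mid\calF_k\big)=W_k+d_k+\xi_k+Ph(X_k)=W_k+h(X_k)+d_k.
\]
The denominator of $G_k$ is at least $1$, so $\E(G_k\mid\calF_k)\le e^{-\lambda d_k}(1+\lambda d_k)\le1$. Hence $\prod_{k\le n}G_k$ is a nonnegative supermartingale with initial value $1$.

Let $J=\{i,\dots,j\}$ be a stretch that begins with a mark. The fractions telescope along $J$, and the first denominator equals $1$, because $W_i=0$ and $h(X_i)=h(y_*)=0$. Also $\sum_{k\in J}d_k=R_\mu(J)-\sum_{k\in J}\xi_k$. Since $h\ge0$,
\[
\prod_{k\in J}G_k
=e^{-\lambda\sum_{k\in J}d_k}\big(1+\lambda R_\mu(J)+\lambda h(X_{j+1})\big)
\ge\exp\Big\{\lambda\sum_{k\in J}\xi_k-\psi(\lambda R_\mu(J))\Big\}.
\]
The sum of the $\xi_k$ over $J_0^{y_*}$ is at most $R_\mu(J_0^{y_*})$. Multiplying over the stretches, we obtain $\prod_{k\le n}G_k\ge\exp\{\Lambda_n(\mu,\lambda,y_*)\}$. Now~\eqref{eqn:main} follows from the maximal inequality for nonnegative supermartingales.

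On the event in~\eqref{eqn:Hoeffding} we have $R_\mu(J_0^{y_*})\le\nu$, and so $\Lambda_n(\mu,\lambda,y_*)\ge\lambda t-\lambda^2\nu^2/2$. The choice $\lambda=t/\nu^2$ completes the proof.
\end{proof}
\end{theorem}

\begin{example}
Let $S=\{0,1\}$, $P(0,1)=p$, $P(1,0)=r$, $f(x)=x$ and $\ell=1$. For $y=0$, a stretch is a zero followed by a run of ones, and its rise is $1-\mu$ times the length of that run. For $y=1$, every rise is at most $1-\mu$. The law of large numbers gives
\[
\frac{V_n}{n}\to\frac{pr(2-r)}{(p+r)^3},\qquad\text{while}\qquad\sigma^2=\frac{pr(2-p-r)}{(p+r)^3}.
\]
As $p=r\to0$ both are asymptotic to $1/(4p)$, whereas~\eqref{eqn:Moulos} has $1/(4p^2)$. By the central limit theorem, the constant in the exponent of~\eqref{eqn:Hoeffding} cannot be improved.
\end{example}

\begin{remark}
Theorem~\ref{thm:main} extends to a function $f^{(2)}:S\times S\to[0,1]$ of the transitions, if we add $1$ to each rise. To see this, let $h$ solve Poisson's equation for $f(x)=\sum_zP(x,z)f^{(2)}(x,z)$, and put $\xi_k=f^{(2)}(X_k,X_{k+1})-\mu$. Repeat the proof with $d_k=\max\{1-W_k,0\}$ and $W_k'=W_k+d_k+\xi_k$. By induction, $W_k'$ lies between $0$ and one plus the current rise.
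\end{remark}

\section{Confidence Intervals for the Stationary Mean}

\subsection{Setup}

From now on $f$ takes values in $[0,1]$. An \emph{interval rule} maps the observations $(X_k,f(X_k))_{k\le n}$ to a closed interval $I\subseteq[0,1]$, of length $|I|$. The rule may depend on $S$. We call it \emph{$\delta$-honest} if $\Pr_q(\mu\notin I)\le\delta$ for every $q$, every irreducible $P$ on $S$, and every $f$. We write $L=\log(1/\delta)$.

We will need two estimates, both valid for any initial distribution. The first uses the hitting time argument of~\cite{Moulos}, applied to a nonnegative function.

\begin{lemma}\label{lem:moments}
Let $v:S\to[0,\infty)$, $\bar v=\pi(v)$ and $A_n=\sum_{k=1}^nv(X_k)$. Then
\begin{equation}\label{eqn:moments}
\E A_n\le(n+H)\bar v,\qquad \E(A_n-n\bar v)^2\le CH(n+H)\bar v^2.
\end{equation}
Let $\omega_n$ be the maximum of $|\sum_{k\in J}\xi_k|$ over intervals $J\subseteq\{1,\dots,n\}$. There is a universal $C_1$ such that, for $n\ge H$ and with the convention $0/0=0$,
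\begin{equation}\label{eqn:osc}
\E\exp\left\{\frac{\omega_n}{C_1(\sigma\sqrt n+B)}\right\}\le2.
\end{equation}
Moreover, $\sigma^2\le B\le H$.
\begin{proof}
Let $g-Pg=v-\bar v$. By optional stopping,
\[
g(x)-g(y)=\E_x\sum_{k=1}^{T_y}(v(X_k)-\bar v)\ge-H\bar v,~\text{for all}~x,y\in S,
\]
so we may take $0\le g\le H\bar v$. As in~\eqref{eqn:decomp}, $A_n-n\bar v$ is within $H\bar v$ of a zero mean martingale, and this gives the first bound. The conditional variances of that martingale are given by the function
\[
P(g^2)-(Pg)^2=P(g^2)-g^2+(v-\bar v)(g+Pg)\le P(g^2)-g^2+2H\bar v\,v.
\]
Their expected sum is at most $H^2\bar v^2+2H(n+H)\bar v^2$, and this gives the second bound. The choice $v=f$ shows that $B\le H$, and $\sigma^2=\pi\big((f-\mu)(h+Ph-B)\big)\le B$.

For~\eqref{eqn:osc} we may assume $B>0$, since otherwise $\omega_n=0$. Take $v=v_h$ and $s=\sigma\sqrt{2n}+B$. By the first bound and the Markov property, applied $j$ times,
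\[
\E A_n^j\le j!\,\E\sum_{k_1\le\dots\le k_j\le n}v(X_{k_1})\cdots v(X_{k_j})\le j!\,s^{2j}.
\]
Hence $\Pr(A_n>us^2)\le2e^{-u/2}$. Freedman's inequality~\cite{Freedman} states that
\[
\Pr\Big(\max_{k\le n}|M_k|\ge t,\ A_n\le V\Big)\le2\exp\left\{-\frac{t^2}{2(V+Bt)}\right\}.
\]
With $t=us$ and $V=us^2$ we get $\Pr(\max_{k\le n}|M_k|\ge us)\le4e^{-u/4}$. Since $\omega_n\le B+2\max_{k\le n}|M_k|$, this implies~\eqref{eqn:osc}.
\end{proof}
\end{lemma}

The second estimate is a tail bound for covering the state space with scattered pieces of the trajectory. It is related to the concentration of cover times proved by Aldous~\cite{Aldous}.

\begin{lemma}\label{lem:cover}
Fix $W$ disjoint windows, each consisting of $\lceil6H\rceil$ consecutive times. The probability that some state appears in none of them is at most $2^{\CovT(P)/H}(3/4)^W$.
\begin{proof}
For $A\subseteq S$ let $\phi(x,A)=\E_x\max_{y\in A}T_y$ and $\phi(A)=\max_x\phi(x,A)$, both taken to be $0$ if $A$ is empty. By first waiting to hit $x$ we see that
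\[
\phi(A)\le H+\phi(x,A)\le H+\phi(A\setminus\{x\}),~\text{for all}~x\in S.
\]
Start the chain anywhere with a nonempty set $A$, and delete states from $A$ as they appear. Stop, after $\tau$ transitions, as soon as the remaining set $A'$ is empty or has $\phi(A')\le\phi(A)-H$. States are deleted one at a time, so $\phi(A')\ge\phi(A)-2H$. By the strong Markov property,
\[
\phi(A)\ge\E\tau+\E\phi(X_{\tau+1},A')\ge\E\tau+\phi(A)-3H.
\]
Therefore $\Pr(\tau<6H)\ge1/2$.

Apply this in each window in turn, with $A$ the set of states not seen in the earlier windows. With conditional probability at least $1/2$ the window succeeds, meaning that it leaves the set empty or lowers $\phi$ by at least $H$. So the number $Z$ of successes has $\E2^{-Z}\le(3/4)^W$. As $\phi$ is positive on nonempty sets, a state can remain unseen only if $Z<\CovT(P)/H$. Markov's inequality finishes the proof.
\end{proof}
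\end{lemma}

\subsection{An Interval of Optimal Length}

To invert Theorem~\ref{thm:main} we have to choose $\lambda$. We let it depend on the distance between the candidate mean and a pilot estimate, so that neither $\sigma$ nor $B$ has to be estimated.

\begin{algorithm}[ht]
\kwParams{state space $S$, sample size $n$, error probability $\delta\in(0,1/8]$}\;
$N=\lceil130L\rceil$, $\ell=\lfloor n/(2N)\rfloor$; if $\ell=0$, return $[0,1]$\;
Let $\hat m$ be the average of $f$ over the first $N\ell$ observations\;
Compute $\Lambda=\Lambda_{N\ell}$ from the next $N\ell$ observations, with block length $\ell$\;
Reject $m<\hat m$ if $\min_{y\in S}\Lambda(m,\lambda_m,y)\ge L$, where $\lambda_m=1/(16\ell|\hat m-m|)$\;
Reject $m>\hat m$ by the same rule, applied to $-f$, $-m$ and $-\hat m$\;
\Return{the smallest closed interval containing all unrejected $m\in[0,1]$}\;
\caption{The empirical Hoeffding interval.}\label{alg:interval}
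\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $n$ and $\delta\in(0,1/8]$, Algorithm~\ref{alg:interval} is $\delta$-honest. There is a universal $C$ such that, for every $q$, $f$ and irreducible $P$ for which~\eqref{eqn:burn} holds,
\[
\Pr_q\big(I\subseteq[\mu-Cw_n,\mu+Cw_n]\big)\ge1-\delta.
\]
\begin{proof}
Condition on the first $N\ell$ observations. At most one of the two tests applies to $m=\mu$, its parameter $\lambda_\mu$ is now fixed, and the remaining observations form a Markov chain with matrix $P$. By Theorem~\ref{thm:main}, $\mu$ is rejected with probability at most $\delta$.

For the length we first argue along a fixed trajectory. For each of the $2N$ blocks take the maximum of $|\sum_{k\in J}\xi_k|$ over its subintervals $J$, and let $\Omega$ be the sum of these maxima. Let $N_y$ be the number of blocks, among the last $N$, in which $y$ does not appear. We claim that
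\begin{equation}\label{eqn:pathwise}
\max_{y\in S}N_y\le N/4\quad\Longrightarrow\quad
I\subseteq\left[\mu-\frac{12\Omega}{N\ell},\ \mu+\frac{12\Omega}{N\ell}\right].
\end{equation}
By symmetry it is enough to reject each $m$ with $\epsilon=\mu-m>12\Omega/(N\ell)$. Since $|\hat m-\mu|\le\Omega/(N\ell)<\epsilon/12$, we have $m<\hat m$. Writing $\lambda=\lambda_m$, the number $x=\lambda\epsilon\ell$ lies in $[3/52,3/44]$.

Fix $y$. Every stretch has $R_m(J)\le\epsilon|J|+R_\mu(J)$, and hence
\[
\psi(\lambda R_m(J))\le2x^2+\lambda\epsilon(|J|-2\ell)_++\lambda R_\mu(J).
\]
A block meets at most two stretches, so $\sum_{i\ge0}R_\mu(J_i^y)\le2\Omega$. A stretch meets at most two blocks in which $y$ appears, and $J_0^y$ meets at most one, so
\[
|J_0^y|+\sum_{i\ge1}(|J_i^y|-2\ell)_+\le\ell(1+N_y)\le N\ell/2.
\]
There are at most $N$ marks, and the sum of $f(X_k)-m$ over the last $N$ blocks is at least $\epsilon N\ell-\Omega$. Altogether,
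\[
\Lambda(m,\lambda,y)\ge Nx-\frac{Nx}{2}-3\lambda\Omega-2Nx^2
\ge N\left(\frac x4-2x^2\right)\ge\frac{N}{130}\ge L,
\]
which proves~\eqref{eqn:pathwise}.

If $C$ in~\eqref{eqn:burn} is large, then $\ell\ge n/(4N)\ge7H$. Any $\lceil N/4\rceil$ blocks then contain at least $n/(224H)$ disjoint windows of length $\lceil6H\rceil$. By Lemma~\ref{lem:cover} and a union bound over sets of blocks,
\[
\Pr_q\Big(\max_yN_y>N/4\Big)\le2^{N+\CovT(P)/H}(3/4)^{n/(224H)}\le\delta/2.
\]
Applying~\eqref{eqn:osc} to one block after another gives
\[
\Pr_q\Big(\Omega>3NC_1(\sigma\sqrt\ell+B)\Big)\le4^Ne^{-3N}\le\delta/2.
\]
Outside these two events the radius in~\eqref{eqn:pathwise} is at most $36C_1(\sigma/\sqrt\ell+B/\ell)\le Cw_n$.
\end{proof}
\end{theorem}

\begin{example}
For the simple random walk on a cycle with $d\ge3$ vertices, both $H$ and $\CovT(P)$ are of order $d^2$. If $f$ is the indicator of a vertex, then $B=\lfloor d^2/4\rfloor/d$ and $\sigma^2=(d-1)(d-2)/(3d^2)$. For $n\ge Cd^2L$, Algorithm~\ref{alg:interval} gives length $O(\sqrt{L/n})$. The bound~\eqref{eqn:Moulos}, supplied with the true hitting time, gives length of order $d^2\sqrt{L/n}$.
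\end{example}

\subsection{The Constant of the Central Limit Theorem}

Define $z_\delta$ by $\Pr(|N(0,1)|>z_\delta)=\delta$. We next show that the usual batch means interval, slightly enlarged, becomes honest if it is reported only after a simple check. The check rests on two facts. First, if $\E_xT_y=H$, then $H\le t+H\Pr_x(T_y>t)$ for every integer $t\ge0$, that is,
\begin{equation}\label{eqn:cert-H}
\Pr_x(T_y\le t)\le t/H.
\end{equation}
Second, if $h(y^*)=B>0$, then for every $w>0$,
\begin{equation}\label{eqn:cert-B}
\Pr_{y_*}\big(\xi_1+\dots+\xi_k\ge-w~\text{for all}~k\le T_{y^*}\big)\le w/B.
\end{equation}
Indeed, let $\tau$ be the first $k$ for which $X_k=y^*$ or $\xi_1+\dots+\xi_k<-w$. The martingale $\sum_{j<k}\xi_j+h(X_k)$ starts at $0$, and at time $\tau$ it is at least $-w+B\,1\{X_\tau=y^*\}$. Optional stopping gives~\eqref{eqn:cert-B}.

\begin{theorem}\label{thm:clt}
For all $\delta,\eta\in(0,1/8]$ there is a constant $C'=C'(\delta,\eta)$, and for every $S$ and $n$ there is a $\delta$-honest rule, with the following property. For every $q$, $f$ and irreducible $P$ with $n\ge C'\,\CovT(P)$,
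\[
\Pr_q\left(|I|\le2(1+\eta)\frac{z_\delta\sigma}{\sqrt n}+\frac{C'B}{n}\right)\ge1-\eta.
\]
\begin{proof}
Let $\Sigma:[0,1]\to\mathbb R$ be the linear interpolation of $\Sigma(k/n)=\sum_{j\le k}\xi_j$. The bridge $\hat\Sigma(t)=\Sigma(t)-t\Sigma(1)$ does not involve $\mu$. For an integer $r\ge2$ put
\[
\hat s^2=\sum_{i=1}^r\Big(\hat\Sigma\big(\tfrac ir\big)-\hat\Sigma\big(\tfrac{i-1}r\big)\Big)^2,
\qquad
I_1=\Big\{m:\ |m-\bar f_n|\le(1+\eta/3)z_\delta\hat s/n\Big\}.
\]
If $\Sigma$ is replaced by a standard Brownian motion, then $\hat s\to1$ in probability as $r\to\infty$. So we can fix $r$ and $\delta_1\in(0,\delta)$ such that, for Brownian motion,
\[
\Pr\big(|\Sigma(1)|\ge(1+\eta/3)z_\delta\hat s\big)<\delta_1,\qquad\Pr(\hat s\ge1+\eta/3)<\eta/4.
\]

Call an instance \emph{$\theta$-regular} if $H\le\theta n$ and $0<B\le\theta\sigma\sqrt n$. Take any sequence of $\theta$-regular instances, on any state spaces, with $\theta\to0$. The martingale $M/(\sigma\sqrt n)$ has increments bounded by $\theta$. By~\eqref{eqn:moments} with $v=v_h$, its predictable quadratic variation at time $\lfloor tn\rfloor$ tends to $t$ in probability. These are the hypotheses of the martingale invariance principle~\cite{DR}. Together with~\eqref{eqn:decomp}, it shows that $\Sigma/(\sigma\sqrt n)$ converges in law to Brownian motion. Hence there is $\theta_0=\theta_0(\delta,\eta)\in(0,1)$ such that $\Pr_q(\mu\notin I_1)\le\delta_1$ for all $\theta_0$-regular instances.

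For $\gamma\in(0,1/2)$ and $g=\lfloor\gamma n\rfloor$, let $\calE$ be the observable event that
\begin{enumerate}
\item[(i)] every state appears during $\{1,\dots,g\}$, and again during $\{g+1,\dots,2g\}$;
\item[(ii)] $\max_{t\le2\gamma}|\hat\Sigma(t)|<\gamma^{1/4}\hat s$.
\end{enumerate}
We claim that if $\gamma=\gamma(\delta,\eta)$ is small enough, then every instance with $\Pr_q(\calE)>\delta_1$ is $\theta_0$-regular. Such an instance has $B>0$, because (ii) fails for constant $f$. Applying~\eqref{eqn:cert-H} at the first visit to $x$ gives $\delta_1\le2\gamma n/H$, so $H\le\theta_0n$ for small $\gamma$. Next, $\hat s\le4\sqrt r\,\omega_n$. So on $\calE$, the sum of the $\xi_k$ over any subinterval of $\{1,\dots,2g\}$ has absolute value at most
\[
2\big(\gamma^{1/4}\hat s+2\gamma|\Sigma(1)|\big)\le12\sqrt r\,\gamma^{1/4}\omega_n.
\]
By~\eqref{eqn:osc} and Markov's inequality, $\omega_n\le2C_1(\sigma\sqrt n+B)/\delta_1$ with probability at least $1-\delta_1/2$. Applying~\eqref{eqn:cert-B} at the first visit to $y_*$ now gives
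\[
\frac{\delta_1}{2}\le\frac{24\,C_1\sqrt r\,\gamma^{1/4}}{\delta_1}\cdot\frac{\sigma\sqrt n+B}{B}.
\]
For small $\gamma$ this forces $B\le\theta_0\sigma\sqrt n$, and the claim follows. We also take $\gamma$ so small that Brownian motion satisfies (ii) with probability greater than $1-\eta/4$.

Let $I_2=I_1$ on $\calE$, and $I_2=[0,1]$ otherwise. Every instance is $\theta_0$-regular or has $\Pr_q(\calE)\le\delta_1$, and in both cases $\Pr_q(\mu\notin I_2)\le\delta_1$. Let $I$ be the intersection of $I_2$ with the output of Algorithm~\ref{alg:interval}, run with error probability $\min\{\delta-\delta_1,\eta\}$. Then $I$ is $\delta$-honest.

By the invariance principle there is $\theta_1=\theta_1(\delta,\eta)>0$ such that, for $\theta_1$-regular instances, (ii) and $\hat s\le(1+\eta/3)\sigma\sqrt n$ hold together with probability at least $1-\eta/2$. Choose $C'$ so large that $H\le\theta_1n$, that Theorem~\ref{thm:upper} applies, and that (i) fails with probability at most $2\,\CovT(P)/g\le\eta/2$. If the instance is $\theta_1$-regular, then $|I_2|\le2(1+\eta)z_\delta\sigma/\sqrt n$ with probability at least $1-\eta$. If it is not, then $\sigma\sqrt n\le B/\theta_1$, and Theorem~\ref{thm:upper} gives $|I|\le C'B/n$ with probability at least $1-\eta$, after increasing $C'$.
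\end{proof}
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C$ such that the following holds for every $\delta\in(0,1/8]$, every $\delta$-honest rule, every irreducible $P$ and every $f$.
\begin{enumerate}
\item[(a)] If $n\ge CHL$, then $\Pr_q(|I|\ge cw_n)\ge1/2$ for every $q$. This remains true if the rule is told $f$ and $q$.
\item[(b)] There is a state $x$ such that $\Pr_x(I=[0,1])\ge1-n/H-2\delta$.
\end{enumerate}
\begin{proof}
(a) We may assume $B>0$. Let $\kappa>0$ be such that $\kappa H$ is below a small universal constant. Call an irreducible matrix $Q$ \emph{close} if the row divergences $D_Q(x)=\mathrm{KL}(P(x,\cdot)\,\|\,Q(x,\cdot))$ satisfy $\pi(D_Q)\le2\kappa$. By the chain rule and~\eqref{eqn:moments}, the divergence between the laws of $j$ observations under $P$ and under $Q$, from a common start, is at most $2\kappa(j+H)$.

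We first show that the stationary distribution $\pi_Q$ of a close matrix satisfies
\begin{equation}\label{eqn:piQ}
\pi_Q(v)\ge\pi(v)/4,~\text{for all}~v\ge0.
\end{equation}
Let $j=\lceil C_2H\rceil$, with $C_2$ a large universal constant. By~\eqref{eqn:moments} and Chebyshev's inequality, the event $\{A_j\ge j\pi(v)/2\}$ has probability at least $3/4$ under $P$, from any start. By Pinsker's inequality it has probability at least $1/2$ under $Q$. Starting from $\pi_Q$ and taking expectations gives~\eqref{eqn:piQ}.

Poisson's equation gives $\pi_Q(f)-\mu=\pi_Q(Qh-Ph)$. We use this identity for two matrices. For the first, let $y$ be a maximizer or a minimizer of $h$ with $|h(y)-\pi(h)|\ge B/2$, and set
\[
Q(x,z)=(1-\kappa)P(x,z)+\kappa\,1\{z=y\}.
\]
Then $D_Q\le-\log(1-\kappa)\le2\kappa$. The function $Qh-Ph=\kappa(h(y)-Ph)$ has constant sign, so~\eqref{eqn:piQ} gives $|\pi_Q(f)-\mu|\ge\kappa B/8$. For the second, suppose that $\sigma\ge2B\sqrt\kappa$, and set
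\begin{equation}\label{eqn:tilt}
Q(x,z)=P(x,z)\left(1+\frac{\sqrt\kappa}{\sigma}\big(h(z)-Ph(x)\big)\right).
\end{equation}
Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, we have $D_Q\le\kappa v_h/\sigma^2$, and so $\pi(D_Q)\le\kappa$. Here $Qh-Ph=\sqrt\kappa\,v_h/\sigma$, and~\eqref{eqn:piQ} gives $\pi_Q(f)-\mu\ge\sigma\sqrt\kappa/4$. Whether or not $\sigma\ge2B\sqrt\kappa$, some close $Q$ therefore has
\[
|\pi_Q(f)-\mu|\ge\rho:=(\sigma\sqrt\kappa+B\kappa)/32.
\]

Suppose that $\Pr_q(|I|<\rho)>1/2$. The event $\{|I|<\rho,\ \mu\in I\}$ then has probability at least $3/8$ under $P$, and at most $\delta$ under $Q$. By data processing,
\[
4\kappa n\ge2\kappa(n+H)\ge\tfrac38\log\tfrac{3}{8\delta}+\tfrac58\log\tfrac58\ge L/20,
\]
where the last step uses $\delta\le1/8$. The choice $\kappa=L/(100n)$ is admissible when $C$ is large, and it gives a contradiction. For this choice $\rho\ge cw_n$.

(b) Let $\E_xT_y=H$. By~\eqref{eqn:cert-H}, the state $y$ is not observed with probability at least $1-n/H$. Modify the chain so that at $y$ it stays put with probability $1-\gamma$, and otherwise follows $P$. Also reset $f(y)$, once to $0$ and once to $1$. The probabilities of the observations that avoid $y$ do not change, and the two stationary means tend to $0$ and to $1$ as $\gamma\to0$. By honesty, under the original chain $I$ contains both means with probability at least $1-n/H-2\delta$. Now let $\gamma\to0$.
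\end{proof}
\end{theorem}

For fixed $\delta$ and the worst starting state, informative intervals thus first become possible somewhere between order $\HitT(P)$ and order $\CovT(P)$. Neither end is always the answer.

\begin{example}\label{ex:iid}
Let the $X_k$ be independent and uniform on $S$, so that $H=|S|$ and $\CovT(P)\sim|S|\log|S|$. Uniform sampling from $S\setminus\{y\}$ is the limit of chains that enter $y$ with probability $\gamma$ and leave it with probability $\gamma^2$. As in part (b), under this law an honest rule returns $[0,1]$ with probability at least $1-2\delta$. The average of these laws over $y$ has density $U/\E U$ with respect to the true law, where $U$ is the number of unobserved states. For fixed $\eta>0$ and $n\le(1-\eta)|S|\log|S|$, we have $\var U\le\E U\to\infty$ as $|S|\to\infty$. So $\Pr(I=[0,1])\ge1-2\delta-o(1)$, and here the cover time is needed.
\end{example}

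\begin{example}\label{ex:tree}
Fix $\delta$ and let $D\to\infty$. Take a rooted tree in which vertices of depth $j-1$ have $b_j$ children, for $1\le j\le D$, and vertices of depth $D$ have one child, a leaf. The chain runs cyclically through the vertices in depth-first preorder, starting at the root. The only exception is that at a vertex of depth $j\in\{1,\dots,D\}$, with probability $b_j^{-3/4}$, it jumps over all descendants of that vertex. Call an excursion from the root a lap.

Choose $b_1,\dots,b_D$ successively, each large enough in terms of $D$ and its predecessors. A lap then visits any given state with probability $1-o(1)$, so $H=O(|S|)$. With probability $1-o(1)$ there is a descending path $u_1,\dots,u_D$ such that lap $j$ jumps at $u_j$, because $b_j\cdot b_j^{-3/4}$ is large. The leaf below $u_D$ is then missed by the first $D$ laps, so $\CovT(P)\ge cD|S|$. On the other hand, the expected number of jumps used twice in these laps is at most $D^2\sum_jb_1\cdots b_j\,b_j^{-3/2}=o(1)$.

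Let $\calE$ be the event that only transitions of this chain occur, and that no jump is repeated. Run Algorithm~\ref{alg:interval} with $\ell=(k+2)|S|$, but take the minimum only over the states that appear in every block, and return $[0,1]$ outside $\calE$. Now consider any irreducible chain on $S$, and its relevant state $y_*$. If $\calE$ occurs and a given block misses $y_*$, then $k$ independent and identically distributed laps use $k$ different jumps among the at most $D$ jumps over $y_*$. By the birthday bound this has probability at most $e^{-k(k-1)/(2D)}$. So for a suitable $k=O(\sqrt D)$, the second inequality in~\eqref{eqn:main} makes the rule $2\delta$-honest. For our chain $\Pr(\calE)\to1$, and the proof of Theorem~\ref{thm:upper} gives $|I|\le Cw_n$ with probability at least $1-\delta$, already at $n=O(\CovT(P)/\sqrt D)$.
\end{example}

\section{Markovian Multi-Armed Bandits}

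\subsection{Setup}

We use the rested model of~\cite{Moulos}, with arbitrary initial distributions. Each of the $K\ge2$ arms is an independent Markov chain on the known set $S$, with an unknown irreducible matrix $P_a$. A pull of arm $a$ advances that chain alone, reveals its state $x$, and pays $f(x)\in[0,1]$. Our algorithms use the observed states, whereas those of~\cite{Moulos} use only the rewards; see~\cite{Hira} for the difficulties that arise when states are hidden and no prior bound is available.

We write $\mu_a,\sigma_a,B_a$ for the quantities of arm $a$, and we set $\mu^*=\max_a\mu_a$, $\Delta_a=\mu^*-\mu_a$ and
\[
\tau_a(\epsilon)=\frac{\sigma_a^2}{\epsilon^2}+\frac{B_a}{\epsilon}+\HitT(P_a).
\]
By Lemma~\ref{lem:moments}, $\tau_a(\epsilon)\le3\,\HitT(P_a)/\epsilon^2$ for $\epsilon\le1$. By Theorem~\ref{thm:upper}, for $n$ consecutive samples of arm $a$,
\begin{equation}\label{eqn:enough}
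n\ge C\left(\CovT(P_a)+\tau_a(\epsilon)\log\tfrac1\delta\right)
~\Longrightarrow~
\Pr\big(I\subseteq[\mu_a-\epsilon/2,\mu_a+\epsilon/2]\big)\ge1-\delta.
\end{equation}

\subsection{Approximate Best Arm Identification}

An algorithm is $(\epsilon,\delta)$-PAC if it returns an arm $\hat a$ with $\Pr(\mu^*\ge\mu_{\hat a}+\epsilon)\le\delta$. We use median elimination~\cite{EMM}, and let each arm determine its own sample size. The routine $\mathrm{Estimate}(a,\epsilon,\delta)$ works in stages $j=1,2,\dots$. In stage $j$ it runs Algorithm~\ref{alg:interval} on $2^j$ new samples of arm $a$, with error probability $\delta/(8j^2)$. It returns the midpoint of the first interval whose length is at most $\epsilon$.

\begin{algorithm}[ht]
\kwParams{state space $S$, number of arms $K$, accuracy $\epsilon$, error probability $\delta$}\;
$r=1$, $A_1=\{1,\dots,K\}$\;
\While{$|A_r|\ge2$}{
$\epsilon_r=(3/4)^{r-1}\epsilon/4$, $\delta_r=\delta/2^r$\;
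Call $\mathrm{Estimate}(a,\epsilon_r,\delta_r/3)$ for each $a\in A_r$\;
Let $A_{r+1}$ be the $\lceil|A_r|/2\rceil$ arms with the largest estimates, and increase $r$ by one\;
}
\Return{the remaining arm}\;
\caption{Empirical median elimination.}\label{alg:median}
\end{algorithm}

\begin{theorem}
For any irreducible arms, any $\epsilon>0$ and any $\delta\in(0,1/2]$, Algorithm~\ref{alg:median} is $(\epsilon,\delta)$-PAC. Its expected number of samples is at most $CK\max_a\Gamma_a(\epsilon,\delta)$, where
\[
\Gamma_a(\epsilon,\delta)=\CovT(P_a)+\tau_a(\epsilon)\log\frac{1+\log\tau_a(\epsilon)}{\delta}.
\]
\begin{proof}
Theorem~\ref{thm:upper} holds for every initial distribution, so we may use it conditionally on the past. By a union bound over stages, $\mathrm{Estimate}(a,\epsilon,\delta)$ errs by more than $\epsilon/2$ with probability at most $\delta$. There is a $j_0$ with $2^{j_0}\le C\Gamma_a(\epsilon,\delta)$ such that~\eqref{eqn:enough} applies to every stage $j\ge j_0$. Each such stage ends the routine with conditional probability at least $7/8$. So the expected cost of the routine is at most $C\Gamma_a(\epsilon,\delta)$.

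Suppose that the best mean in $A_{r+1}$ is more than $\epsilon_r$ below the best mean in $A_r$, and fix a best arm of $A_r$. Either this arm was underestimated by more than $\epsilon_r/2$, or every arm of $A_{r+1}$ was overestimated by more than $\epsilon_r/2$. The first event has probability at most $\delta_r/3$. By Markov's inequality, the second has probability at most $2\delta_r/3$. Summing over the finitely many rounds proves the PAC property.

Finally, $|A_r|\le4K/2^r$ in every round that is played, and $\Gamma_a(\epsilon_r,\delta_r/3)\le Cr(16/9)^r\Gamma_a(\epsilon,\delta)$. The series $\sum_rr(8/9)^r$ converges, which gives the bound on the number of samples.
\end{proof}
\end{theorem}

\subsection{Regret Minimization}

Let $N_a(T)$ be the number of pulls of arm $a$ within a known horizon $T\ge3$. As in~\cite{Moulos}, the regret is $R(T)=\sum_a\Delta_a\E N_a(T)$. We use an upper confidence bound rule~\cite{ACF}. Let $U_a(0)=1$. For $n\ge1$, let $U_a(n)$ be the right endpoint of the interval that Algorithm~\ref{alg:interval} computes from the first $n$ samples of arm $a$, with $\delta=T^{-2}$. At time $t+1$, the \emph{empirical UCB} rule pulls an arm that maximizes $U_a(N_a(t))$.

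\begin{theorem}\label{thm:regret}
For any irreducible arms and any $T\ge3$, the empirical UCB rule satisfies
\[
R(T)\le C\sum_{a:\Delta_a>0}\left\{\left(\frac{\sigma_a^2}{\Delta_a}+B_a+\Delta_a\HitT(P_a)\right)\log T+\Delta_a\CovT(P_a)\right\}.
\]
\begin{proof}
Fix an optimal arm $a^*$ and a suboptimal arm $a$, and let
\[
n_a=\big\lceil C\big(\CovT(P_a)+2\tau_a(\Delta_a)\log T\big)\big\rceil,
\]
with $C$ as in~\eqref{eqn:enough}. If $N_a(T)>n_a$, then arm $a$ was chosen at a time when it had exactly $n_a$ samples. So either $U_a(n_a)\ge\mu^*$, or $U_{a^*}(n)<\mu^*$ for some $n<T$. The first event has probability at most $T^{-2}$ by~\eqref{eqn:enough}. The second has probability at most $T^{-1}$ by honesty. Hence $\E N_a(T)\le n_a+2$. Multiplying by $\Delta_a$ and summing over the arms gives the result.
\end{proof}
\end{theorem}

\begin{remark}
The coefficient of $\log T$ in Theorem~\ref{thm:regret} is always at most $C\sum_{a:\Delta_a>0}\HitT(P_a)/\Delta_a$. The bound of~\cite{Moulos} has $\max_b\HitT(P_b)^2$ in each numerator. When $\sigma_a^2/\Delta_a^2\ge C(\HitT(P_a)+B_a/\Delta_a)$, the term of arm $a$ has the optimal order. Indeed, \eqref{eqn:tilt} with $\kappa=25\Delta_a^2/\sigma_a^2$ makes arm $a$ optimal at a divergence rate of at most $\kappa$. The change of measure argument of~\cite{AVW} then forces $\liminf_T\E N_a(T)/\log T\ge\sigma_a^2/(25\Delta_a^2)$, for every rule whose regret is subpolynomial on all irreducible instances.
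\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{Aldous} Aldous, D. (1991). Threshold limits for cover times. \emph{J. Theoret. Probab.}, 4:197--211.

\bibitem{AVW} Anantharam, V., Varaiya, P., and Walrand, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards. \emph{IEEE Trans. Automat. Control}, 32:977--982.

\bibitem{ACF} Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Mach. Learn.}, 47:235--256.

\bibitem{AY} Az\'ema, J. and Yor, M. (1979). Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, 90--115.

\bibitem{CI} Crane, M. A. and Iglehart, D. L. (1975). Simulating stable stochastic systems III: Regenerative processes and discrete-event simulations. \emph{Oper. Res.}, 23:33--45.

\bibitem{PKL} de la Pe\~na, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 32:1902--1933.

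\bibitem{DR} Durrett, R. and Resnick, S. I. (1978). Functional limit theorems for dependent variables. \emph{Ann. Probab.}, 6:829--846.

\bibitem{EMM} Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.}, 7:1079--1105.

\bibitem{Freedman} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118.

\bibitem{Gittins} Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. B}, 41:148--177.

\bibitem{GO} Glynn, P. W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}, 56:143--146.

\bibitem{GP} Gyori, B. M. and Paulin, D. (2012). Non-asymptotic confidence intervals for MCMC in practice. arXiv:1212.2016.

\bibitem{Hira} Hira, T., Boone, V., Ayesta, U., and Verloop, I. M. (2026). Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448.

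\bibitem{Hsu} Hsu, D., Kontorovich, A., Levin, D. A., Peres, Y., Szepesv\'ari, C., and Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. \emph{Ann. Appl. Probab.}, 29:2439--2480.

\bibitem{LP} Le\'on, C. A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. \emph{Ann. Appl. Probab.}, 14:958--970.

\bibitem{LW} Lov\'asz, L. and Winkler, P. (1995). Exact mixing in an unknown Markov chain. \emph{Electron. J. Combin.}, 2:R15.

\bibitem{Matthews} Matthews, P. (1988). Covering problems for Markov chains. \emph{Ann. Probab.}, 16:1215--1228.

\bibitem{Moulos} Moulos, V. (2020). A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits. \emph{IEEE International Symposium on Information Theory}.

\bibitem{Paulin} Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 20(79).

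\bibitem{PW} Propp, J. G. and Wilson, D. B. (1998). How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. \emph{J. Algorithms}, 27:170--217.

\bibitem{Sethi} Sethi, A., Sagar, K. S., Agrawal, S., Basu, D., and Karthik, P. N. (2026). Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.

\bibitem{TL} Tekin, C. and Liu, M. (2010). Online algorithms for the multi-armed bandit problem with Markovian rewards. arXiv:1007.2238.

\bibitem{WR} Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. Roy. Statist. Soc. B}, 86:1--27.

\bibitem{Wolfer} Wolfer, G. (2019). Empirical and instance-dependent estimation of Markov chain and mixing time. arXiv:1912.06845.

\bibitem{WK} Wolfer, G. and Kontorovich, A. (2019). Estimating the mixing time of ergodic Markov chains. arXiv:1902.01224.

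\end{thebibliography}

\end{document}
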